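# HOW SLOWLY THE ITERATES OF A FOLDING APPROACH THEIR CLUSTER SET

Claude

*Autonomous unpublished manuscript*

## Abstract

A folding is a nonexpansive piecewise isometry of $R^d$ with finitely many pieces. For foldings with a fixed point, Lawrence and Spingarn showed that all orbits approach a convex set $S$, and characterized when every orbit enters $S$. In all remaining cases we determine the worst-case rate, up to constants and a logarithmic factor in time. It is never better than $k^{-2/m}$, where $1\le m\le d/2$ counts independent rotation angles, and this rate is attained. Some single orbit is this slow infinitely often. If $m\ge80$, the points whose orbits are this slow at every step have Hausdorff dimension at least $d-4(7/8)^{m/2}$. For one fold followed by a rotation with rationally independent angles in high dimension, most orbits from an explicit open set avoid $S$ for a time doubly exponential in $d$.

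Key Words: folding, nonexpansive mapping, cluster set, reflection method, rate of convergence, Diophantine approximation.

## Introduction

Let a folding $q$ of $R^d$ with a fixed point be given. Thus $q$ is nonexpansive, and there are finitely many maximal convex sets, the *folds*, on which it preserves distances. Lawrence and Spingarn [11] proved that every orbit of $(I+q)/2$ eventually obeys one affine recursion, and hence converges linearly. Spingarn's report [16] describes their results for $q$ itself. The cluster points of all its orbits form a closed convex set $S$, and
$$\operatorname{dist}(q^k(x),S)\to0\quad\text{for every }x.\tag{0.1}$$
Theorems 20 and 21 of [16] characterize the foldings all of whose orbits enter $S$. To our knowledge, no rate in (0.1) has been published for the others.

We show how far (0.1) can be improved. In §I we attach to $q$ an integer $m\le d/2$, its *rank*, which vanishes exactly under the hypothesis of [16, Theorem 20]. For $m\ge1$ we prove the following.

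1. The worst error after $k$ steps, over a large ball, is the square of an explicit covering radius, up to constants and a factor $\log k$ in time. It is at least $ck^{-2/m}$, and this order is attained for every $m$ (Theorem 1 and the example after it).
2. Some orbit has error at least $ck^{-2/m}$ infinitely often (Theorem 2). So if all orbits converge at rate $o(k^{-2})$, then all of them enter $S$.
3. If $m\ge80$, the points with error at least $ck^{-2/m}$ for *every* $k\ge1$, for some $c>0$, form a set of codimension at most $4(7/8)^{m/2}$ (Theorem 3).
4. For the basic example of rank $m$ in $R^{2m}$, with $m$ large, most points of an explicit open set have error at least $\frac1{200}\min\{m^{-2},k^{-2/m}\}$ for $\exp((8/7)^m)$ steps (Theorem 4).

The lower bounds assume nothing about how well the rotation angles can be approximated by rationals.

Near suitable points of $\operatorname{bd}S$, and in rotating coordinates, the iteration is a reflection method in the sense of Motzkin and Schoenberg [14], with infinitely many inequalities taken in a prescribed order. For finitely many strictly feasible inequalities, reflections terminate [5], [14], as does the Douglas–Rachford method in the affine-polyhedral case [2]. Products of folds on spheres are studied in [4], and isometric motion on limit sets goes back at least to [7]. Our main observation is that a reflection can land in $S$ only if its hyperplane is much closer to tangency than all earlier ones. In high rank this is exponentially rare, whatever the order.

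Several tools are borrowed. The exponent $2/m$ is familiar from polyhedral approximation of convex bodies [8]. Lemma 2 quantifies an argument of Moreau [13]. The use of dual lattice vectors in Lemma 9 follows [3] and [6]; see also [9]. The Cantor set there is of the kind built in [1] and [15], with weights as in [12].

After the preliminaries of §I, we treat the worst case in §II, single orbits in §III, and foldings of high rank in §IV.

## I. Background

We use these facts from [16, Theorems 12–14, 17, 19, 20].

- The folds are polyhedra with nonempty interior, and exactly one of them, $P$, has a fixed point in its interior. We take such a point as origin, so that $q$ agrees on $P$ with an orthogonal map $U$.
- $q(S)=S\subset P$.
- Let $W$ be the subspace of vectors periodic under $U$. If $P=P+W^\perp$, then every orbit enters $S$.

Write $P=\{x:\langle a,x\rangle\le1\text{ for }a\in A\}$, with $A$ finite and irredundant. Let $G$ be the closure of the powers of $U$. It is a compact abelian group, in which the positive powers and the negative powers are each dense. Put
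$$K=\operatorname{conv}(GA\cup\{0\}),\qquad\phi(y)=\max_{n\in K}\langle n,y\rangle,\qquad e(y)=\phi(y)-1.$$
An orbit $M=Ga$, with $a\in A$, is *essential* if $a$ is an extreme point of $K$. Each orbit is a finite union of tori of dimension at most $d/2$. The *rank* $m$ is the largest dimension of an essential orbit, or $0$ if there is none. For essential $M$ define
$$\rho_M(k)=\max_{n\in M}\ \min\{|n-U^{-j}a|:a\in A\cap M,\ 0\le j<k\},$$
and let $\rho(k)=\max_M\rho_M(k)$. If $m\ge1$, then $\rho(k)$ decreases to $0$, and comparing volumes gives
$$\rho(k)\ge ck^{-1/m}.\tag{1.1}$$
Here and below, $c$ and $C$ denote positive constants independent of $k$.

For $n\ne0$, let $\sigma_n$ fix the halfspace $\langle n,\cdot\rangle\le1$ and reflect its complement in the bounding hyperplane.

**Lemma 1.**

i. $P=\{x:q(x)=Ux\}$ and $S=\{x:\phi(x)\le1\}$.

ii. $m=0$ if and only if $P=P+W^\perp$.

iii. Near a point of $P$ where only the inequality $a$ is active, $q=U\sigma_a$.

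*Proof.* The set where a nonexpansive map agrees with an isometry is convex. The formula for $P$ thus follows from its maximality. Since $q(S)=S\subset P$, we have $S\subset\bigcap_{k\ge0}U^{-k}P=\{\phi\le1\}$. A point $x$ of this intersection has orbit $U^kx$, which clusters at $x$. This proves (i).

The condition $P=P+W^\perp$ means $A\subset W$. This holds exactly when all extreme points of $K$ lie in $W$, which gives (ii).

For (iii), the folds meeting $\{\langle a,\cdot\rangle>1\}$ cover the facet of $P$ defined by $a$. One of them meets it in dimension $d-1$. On that fold $U^{-1}q$ agrees with an isometry that fixes the hyperplane and is not the identity, hence with the reflection. The set where $U^{-1}q$ equals this reflection is convex, and contains the facet and a point strictly beyond it. It therefore contains an outer half-ball about each relative interior point of the facet. □

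We follow orbits in rotating coordinates:
$$y_k=\Phi_k(x)=U^{-k}q^k(x).$$
The map $U^{-k-1}qU^k$ taking $y_k$ to $y_{k+1}$ is nonexpansive, with fixed point set $U^{-k}P\supset S$. Hence $\operatorname{dist}(y_k,S)=\operatorname{dist}(q^k(x),S)$ is nonincreasing. Since $y/\phi(y)\in S$ when $\phi(y)>1$,
$$\operatorname{dist}(y,S)\le|y|\max\{e(y),0\}.\tag{1.2}$$

**Lemma 2.** If $B(0;r)\subset P$ and $|x|\le R$, then
$$\sum_{j\ge k}|y_{j+1}-y_j|\le\frac{2R}{r}\operatorname{dist}(y_k,S).$$
In particular, $z(x)=\lim y_k$ exists and is nonexpansive in $x$.

*Proof.* We may assume $\varepsilon=\operatorname{dist}(y_k,S)>0$. Let $p$ be $1-\varepsilon/R$ times the nearest point of $S$ to $y_k$. Then $|y_k-p|\le2\varepsilon$. Since $B(0;r)\subset S$, the closed ball of radius $\varepsilon r/R$ about $p$ lies in $S$. Compare the distances of $y_j$ and $y_{j+1}$ from the boundary point of this ball in the direction $y_j-y_{j+1}$. This gives
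$$|y_j-p|^2-|y_{j+1}-p|^2\ge(2\varepsilon r/R)\,|y_j-y_{j+1}|.$$
Sum over $j\ge k$. □

**Lemma 3.** If $M=Ga$ is essential, there is $s\in S$ with $\langle a,s\rangle=1$ and
$$1-\langle n,s\rangle\ge c|n-a|^2\qquad(n\in GA\cup\{0\}).\tag{1.3}$$

*Proof.* Let $X=GA\cup\{0\}$. Being extreme, $a$ lies outside the compact set $\operatorname{conv}(X\setminus M)$. Choose $v$ with $\langle a,v\rangle>\max_{n\in X\setminus M}\langle n,v\rangle$. For large $t$, a point of $X$ farthest from $-tv$ lies in $M$. After applying an element of $G$ to $v$, we may assume that point is $a$.

With $p=a+tv$, this says $|n-a|^2\le2\langle a-n,p\rangle$ for all $n\in X$. Taking $n=0$ shows $\langle a,p\rangle>0$. Put $s=p/\langle a,p\rangle$. □

## II. Convergence Rate

From now on $m\ge1$. Fix $R>0$ and put
$$\Delta(k)=\max_{|x|\le R}\operatorname{dist}(q^k(x),S).$$

**Lemma 4.** There are $C$ and an integer $L$ such that, for all $k\ge0$ and $T\ge1$,
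$$\Delta(k+LT)\le\tfrac18\Delta(k)+C\rho(T)^2.\tag{2.1}$$

*Proof.* For $|y|\le R$ we have
$$\operatorname{dist}(y,P)\le C|U^{-1}q(y)-y|.\tag{2.2}$$
On a fold meeting $P$, this is Hoffman's bound [10]: the distance to the solutions of a consistent linear system is at most a constant times the residual. On the other folds it follows from compactness.

Let $|x|\le R$, and divide the $LT$ steps after time $k$ into $L$ blocks of $T$ steps. By Lemma 2, the orbit travels at most $C\Delta(k)/L$ in some block. Let $y$ be the first point of that block. By (2.2), for every time $j$ in the block,
$$\langle U^{-j}a,y\rangle\le1+C\Delta(k)/L\qquad(a\in A).$$

If $y\notin S$, then $\phi(y)=\langle n,y\rangle$ for some $n$ in an essential orbit $M$. One of the vectors $n'=U^{-j}a$ above lies in $M$ within $\rho(T)$ of $n$. Since $y$ is normal at $n$ to the compact smooth manifold $M$, we have $\langle n-n',y\rangle\le C|n-n'|^2$. Therefore
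$$e(y)\le C\Delta(k)/L+C\rho(T)^2,$$
with $C$ independent of $L$. Apply (1.2) and take $L$ large. □

**Theorem 1.** Let $q$ be a folding with a fixed point and rank $m\ge1$, and let $R$ be sufficiently large. For all large $k$,
$$c\,\rho(k)^2\le\Delta(k)\le C\,\rho\big(\lfloor k/(C\log k)\rfloor\big)^2.\tag{2.3}$$
In particular, $\Delta(k)\ge ck^{-2/m}$. If $\rho(k)=O(k^{-\tau})$ with $\tau>0$, then $\Delta(k)=O(k^{-2\tau})$.

*Proof.* Choose an essential $M=Ga$ with $\rho_M(k)=\rho(k)$, and let the maximum defining $\rho_M(k)$ be attained at $ga$. Distinct orbits are a positive distance apart. So (1.3) gives
$$\langle U^{-j}a',gs\rangle\le1-t\qquad(a'\in A,\ 0\le j<k),$$
with $t=c\rho(k)^2\le1$. The point $x=(1+t)gs$ then has $U^jx\in P$ for $j<k$. Hence $y_k=x$, whose distance from $S$ is at least $t/|a|$. Since $|x|\le2|s|$ and there are finitely many $M$, the lower bound follows.

For the upper bound, apply (2.1) $J=\lceil\log k\rceil$ times with $T=\lfloor k/(LJ)\rfloor$. The term $8^{-J}\Delta(0)\le Rk^{-2}$ is absorbed by (1.1).

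Finally, if $\rho(k)=O(k^{-\tau})$, then $\tau\le1$ and
$$\Delta(L2^{j+1})\le\tfrac18\Delta(L2^j)+C4^{-\tau j}.$$
As $\frac18<4^{-\tau}$, induction gives $\Delta(L2^j)=O(4^{-\tau j})$. □

**Example.** Identify $R^{2m}$ with $\mathbb C^m$, and put
$$a=m^{-1/2}(1,\dots,1),\qquad U=\operatorname{diag}(e^{2\pi i\alpha_j}),\qquad q_\alpha=U\sigma_a,\tag{2.4}$$
where $1,\alpha_1,\dots,\alpha_m$ are rationally independent. The rank is $m$. The only essential orbit is $M=\{n:|n_j|=m^{-1/2}\text{ for all }j\}$, and $\phi(y)=m^{-1/2}\sum|y_j|$.

For $m=1$ this is conjugate to the planar example in [16]. In general, $q_\alpha$ is the reflection in the polyhedron $\{x\in R^m:\langle a,x\rangle\le1\}$ followed by the reflection in the subspace $\prod_je^{\pi i\alpha_j}R$. So it is one of the foldings underlying [16, Theorem 7].

Write $\|\cdot\|$ for the sup-norm distance to the integer lattice. The transference theorem [6, Ch. V, Theorem VI] implies the following. If $\|k\alpha\|\ge\eta$ for $1\le k<X$, and $H=1+X^{-1}\eta^{-m}$, then the points $k\alpha$ with $|k|\le HX$ are $H\eta$-dense modulo $Z^m$.

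If $\alpha$ is badly approximable, meaning $\inf_kk^{1/m}\|k\alpha\|>0$, we obtain $\rho(k)=O(k^{-1/m})$. Theorem 1 then gives
$$ck^{-4/d}\le\Delta(k)\le Ck^{-4/d}\qquad(d=2m).$$
For almost every $\alpha$, the Borel–Cantelli lemma allows $\eta=cX^{-1/m-\varepsilon}$ for each $\varepsilon>0$. Hence $\Delta(k)=k^{-4/d+o(1)}$ for almost every $\alpha$.

## III. Slow Orbits

The starting point in Theorem 1 depends on $k$, and its first reflection might put it in $S$. To obtain one slow orbit we must follow infinitely many reflections.

Fix an essential orbit $M=Ga$ of dimension $\mu\ge1$. After conjugating $q$ by a dilation, assume $|a|=1$, and take $s$ from Lemma 3. The component of $M$ through $a$ is a torus $R^\mu/\Lambda$. Let $\theta\mapsto n(\theta)$ be its covering homomorphism, with $n(0)=a$. By (1.3), the Hessian of $\langle n(\theta),s\rangle$ at $0$ is negative definite. Choose the linear coordinates $\theta$ so that it equals $-2I$.

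For $y$ near $s$, the maximum defining $\phi(y)$ is attained near $a$. By the implicit function theorem, it is attained at a single point $\nu(y)=n(\theta(y))$, with $\theta(y)$ smooth. Moreover $\nabla e=\nu$ and $\theta'(s)=\frac12n'(0)^T$.

The rows of $\theta'(s)$ span the tangent space of $M$ at $a$, which is orthogonal to $a$. So $(e,\theta)$ extends to smooth coordinates $(e,\theta,\omega)$ near $s$. Since $|\nu|=1$, we have there
$$\operatorname{dist}(y,S)\ge e(y).\tag{3.1}$$

**Lemma 5.** There are vectors $n_k\in U^{-k}(A\cap M)$ and a small ball $N$ about $0\in R^\mu$ such that the following hold for every sufficiently small open ball $V$ about $s$. Write $n_k=n(\theta_k)$ with $\theta_k\in N$ when this is possible, and leave $\theta_k$ undefined otherwise.

i. If $x\in V$, then $y_k\in V$ and $y_{k+1}=\sigma_{n_k}(y_k)$ for all $k$.

ii. The points $\theta_k$ are dense in $\theta(V)$.

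iii. For $y\in V$ put $h_k(y)=\phi(y)-\langle n_k,y\rangle$. If $\theta_k$ is undefined, then $h_k(y)>e(y)$. Otherwise
$$0.999\,|\theta_k-\theta(y)|\le\sqrt{h_k(y)}\le1.001\,|\theta_k-\theta(y)|.$$

iv. For $x\in V$, the numbers $e_k=e(y_k)$ and $h_k=h_k(y_k)$ satisfy
$$\begin{cases}e_{k+1}=e_k&\text{if }e_k\le h_k,\\2h_k-e_k\le e_{k+1}\le\frac12(3h_k-e_k)&\text{if }e_k>h_k.\end{cases}\tag{3.2}$$

*Proof.* By (1.3), an inequality $a'\in A$ is active at $gs$ only if $a'=ga$. By Lemma 1, the compact set $Gs$ is therefore covered by open balls of the following kind: for some $a'\in A\cap M$, all other inequalities are strict on the ball, and $q=U\sigma_{a'}$ there.

Let $\eta$ be so small that every $B(gs;\eta)$ lies in one of these balls. Put $n_k=U^{-k}a'$, where $a'$ belongs to a ball containing $B(U^ks;\eta)$. Every $\sigma_{n_k}$ fixes $s$, so (i) follows.

If $U^{-k}a$ is close enough to $a$, its hyperplane meets $B(s;\eta)$, which forces $n_k=U^{-k}a$. This gives (ii). Statement (iii) follows from Taylor's theorem when $N$ is small, and from (1.3) when $V$ is then made small.

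For (iv), note that $e_k-h_k=\langle n_k,y_k\rangle-1$. If this number $D$ is positive, then $y_{k+1}=y_k-2Dn_k$, and convexity of $e$ gives
$$e_k-2D\le e_{k+1}\le e_k-2D\langle\nu(y_{k+1}),n_k\rangle.$$
For small $V$, both vectors in the inner product are near $a$, so it is at least $3/4$. □

Call an open set $O\subset V$ *live* if, for some $l$, the map $\Phi_l$ is an isometry on $O$ and $\Phi_l(O)$ meets $\operatorname{bd}S$. For example, $V$ is live.

**Lemma 6.** There is $c>0$ with the following property. For each live $O$ and all sufficiently large $k$, there is a live ball $O'$, with closure in $O$, on which $e\circ\Phi_k\ge c\rho_M(2k)^2$.

*Proof.* The set $\Phi_l(O)$ contains a box $\{|e|<\eta,\ \theta\in B',\ \omega\in B''\}$, where $B'$ and $B''$ are open balls. Let $B_0$ be the ball concentric with $B'$ of half the radius. By compactness there is $p_0$ such that each point of $M$ is carried into $n(B_0)$ by some $U^p$ with $0\le p\le p_0$.

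Apply this to a point attaining $\rho_M(2k)$, where $k\ge\max\{p_0,l\}$. We obtain $\xi\in B_0$ with $|n(\xi)-n_j|\ge\rho_M(2k)$ for all $j<k$. Hence every defined $\theta_j$ with $j<k$ satisfies $|\xi-\theta_j|\ge10\sqrt\varepsilon$, where $\varepsilon=c\rho_M(2k)^2$ and $c$ depends only on the map $n(\cdot)$. For large $k$, the connected open set
$$Z=\{\varepsilon<e<2\varepsilon,\ |\theta-\xi|<5\sqrt\varepsilon,\ \omega\in B''\}$$
lies in the box. By Lemma 5(iii), it is fixed pointwise by each $\sigma_{n_j}$ with $j<k$. By Lemma 2 and (1.2),
$$|\theta(\Phi_t(y))-\theta(y)|\le C\varepsilon\le\sqrt\varepsilon\qquad(y\in Z,\ t\ge0).\tag{3.3}$$

*Some $e\circ\Phi_t$ is negative somewhere on $Z$.* Choose $j$ with $|\theta_j-\xi|<\sqrt\varepsilon$. Fix the coordinates $e$ and $\omega$ of $y\in Z$. By (3.3), the map
$$\theta(y)\mapsto\theta_j+\theta(y)-\theta(\Phi_j(y))$$
sends the closed ball of radius $\sqrt\varepsilon$ about $\theta_j$ into itself. Brouwer's theorem gives $u\in\Phi_j(Z)$ with $\theta(u)=\theta_j$, so that $h_j(u)=0$.

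If $e(u)\ne0$, then $t=j$ or $t=j+1$ works, by (3.2). If $e(u)=0$, the hyperplane of $n_j$ is tangent to $S$ at $u$. Since $\Phi_j$ is a folding, $\Phi_j(Z)$ contains a segment issuing from $u$ transversally to that hyperplane. Either the segment or its mirror image enters $\operatorname{int}S$, and again $t=j$ or $t=j+1$ works.

*For the least such $t$, the function $e\circ\Phi_t$ is also positive somewhere on $Z$.* The function $e\circ\Phi_{t-1}$ is nonnegative on $Z$. It is positive on a dense subset, because $\Phi_{t-1}$ is a folding and $\operatorname{bd}S$ is nowhere dense. By Lemma 5(iii) and (3.3), the next step affects only those $y\in Z$ with $|\theta(y)-\theta_{t-1}|\le3\sqrt\varepsilon$. This leaves a nonempty open part of $Z$ unaffected.

*The function $e\circ\Phi_t$ has a zero in $Z$ near which $\Phi_t$ is an isometry.* Outside finitely many hyperplanes, $\Phi_t$ is locally an isometry. Suppose all zeros lie in those hyperplanes. Join a positive point to a negative point by a polygonal path in $Z$ that crosses the hyperplanes transversally, one at a time. At some crossing the function has opposite signs on two adjacent half-balls, so it vanishes on the disc between them. Then $V\cap\operatorname{bd}S$ contains a flat $(d-1)$-disc. On it $\nu$, and hence $\theta$, is constant. This is impossible, since $(\theta,\omega)$ are coordinates on $\operatorname{bd}S$.

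Let $y$ be such a zero, and let $O'$ be a small ball about its preimage in $O$ under $\Phi_l$. On $O'$ we have $\Phi_k=\Phi_l$, with values in $Z$, and $\Phi_t=\Phi_t\circ\Phi_l$. Thus $O'$ has the required properties. □

**Theorem 2.** Let $q$ be a folding with a fixed point and rank $m\ge1$, and let $I$ be an infinite set of positive integers. There are $x$ and $c,c'>0$ such that
$$\operatorname{dist}(q^k(x),S)\ge c\rho(2k)^2\ge c'k^{-2/m}$$
for infinitely many $k\in I$.

*Proof.* Some essential orbit $M$ has $\rho_M(2k)=\rho(2k)$ for infinitely many $k\in I$. It has positive dimension, since $\rho_M$ eventually vanishes for a finite orbit. Apply Lemma 6 repeatedly at increasing times of this kind, and take $x$ in the intersection of the nested balls. Then use (3.1) and (1.1). □

*Remark.* No rate is valid for all foldings, even in the plane. Let $0<\psi(k)\to0$, and let $\rho_\alpha(k)$ be the covering radius in the unit circle of the points $e^{-2\pi ij\alpha}$, $0\le j<k$. For each $k_0$, the set of $\alpha$ with $\rho_\alpha(2k)^2>\sqrt{\psi(k)}$ for some $k\ge k_0$ is open and contains the rationals. By Baire's theorem, some irrational $\alpha$ lies in all these sets. Theorem 2 gives an orbit of $q_\alpha$ whose distance from $S$ exceeds $\psi(k)$ infinitely often.

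## IV. Foldings of High Rank

Let $\theta_k$ be points of $R^m$ or of a flat $m$-torus, some possibly undefined, and let $w_0>0$. For a point $\xi$ put
$$\delta_k(\xi)=\operatorname{dist}(\xi,\theta_k),\qquad w_{k+1}(\xi)=\min\{w_k(\xi),\delta_k(\xi)\},$$
with $\delta_k=\infty$ when $\theta_k$ is undefined. Each $w_k$ is $1$-Lipschitz. In the applications, $\xi$ will describe the limit of the orbit. The next lemma says that $e_k$ follows $w_k^2$ as long as $w_k$ makes no sudden drop.

**Lemma 7.** Fix $\xi$. Let numbers $e_k$ and $h_k\ge0$ satisfy (3.2), $w_0^2/2\le e_0\le w_0^2$, and
$$|\sqrt{h_k}-\delta_k|\le\sqrt{e_k}/100\quad\text{whenever }\min\{h_k,\delta_k^2\}<e_k.\tag{4.1}$$
If $\delta_j\ge0.74w_j$ for all $j<k$, then
$$w_k^2/50\le e_k\le(1.02w_k)^2.$$

*Proof.* Assume both bounds hold at some $j<k$. If $e_j\le h_j$, the lower bound persists. Otherwise (4.1) gives $\sqrt{h_j}\ge(0.74-0.0102)w_j$, so
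$$e_{j+1}\ge\big(2(0.7298)^2-1.02^2\big)w_j^2\ge w_{j+1}^2/50.$$

In either case $e_{j+1}\le\min\{e_j,h_j\}$. For the upper bound it therefore suffices to show $e_{j+1}\le(1.02\delta_j)^2$. This is clear if $\delta_j^2\ge e_j$. Otherwise (4.1) gives $\sqrt{h_j}\le\delta_j+0.0102w_j\le1.02\delta_j$. □

Sudden drops are rare, for every sequence $(\theta_k)$.

**Lemma 8.** For $t>0$, let $D(t)$ be the set of $\xi$ such that, for some $k$,
$$\delta_k(\xi)<\tfrac34w_k(\xi)\quad\text{and}\quad\tfrac{24}{25}t<w_k(\xi)\le t.\tag{4.2}$$
In the case of a torus, assume its injectivity radius exceeds $w_0$. Then, for every closed set $Q$,
$$\operatorname{vol}(D(t)\cap Q)\le(7/8)^m\operatorname{vol}\{\xi:\operatorname{dist}(\xi,Q)\le3t/28\}.$$

*Proof.* Let $D_k$ consist of the $\xi\in Q$ satisfying (4.2). Dilate $D_k$ about $\theta_k$ by the factor $8/7$. This multiplies its volume by $(8/7)^m$, and moves each $\xi$ by less than $\frac3{28}w_k(\xi)$. The image $\xi'$ satisfies
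$$\delta_k(\xi')<\tfrac67t,\qquad w_k(\xi')>\tfrac{25}{28}w_k(\xi)>\tfrac67t.$$
Thus $k$ is the first index with $\delta_k(\xi')<\frac67t$. The dilated sets are therefore disjoint, and they all lie in the stated neighborhood of $Q$. □

**Lemma 9.** Let $\theta_k$ be as in Lemma 5, with $\mu=m\ge80$. For all sufficiently small $w_0$, the cube $Q_0$ of side $mw_0$ centered at $0$ contains a compact set $\Gamma$ with
$$\dim_H\Gamma\ge m-4(7/8)^{m/2}$$
such that, for some $c>0$, all $\xi\in\Gamma$, and all $k$,
$$\delta_k(\xi)\ge0.74w_k(\xi)\quad\text{and}\quad\delta_k(\xi)\ge c(k+1)^{-1/m}.\tag{4.3}$$

*Proof.* Put
$$b=2^m,\qquad t_i=w_0b^{-i},\qquad\ell_i=mt_i,\qquad\gamma=\sqrt{23m}\,(7/8)^{m/2},\qquad\beta=\gamma b^m.$$
For $m\ge80$ we have $3\gamma<0.62$ and $\beta>b^{m-1}$. Subdivide $Q_0$ repeatedly into $b^m$ closed cubes, so that the cubes of level $i$ have side $\ell_i$. Each cube $Q$ of level $i$ will forbid two families of its descendants.

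*First family.* Forbid a descendant of level $i+2$ if it contains a point at which, for some $k$,
$$\delta_k<0.74w_k\quad\text{and}\quad t_{i+1}<w_k\le t_i.$$
Its diameter is at most $t_{i+1}/200$. So throughout it, $\delta_k<\frac34w_k$ and $0.995t_{i+1}<w_k\le1.005t_i$. This range is covered by at most $18m$ intervals $(\frac{24}{25}t,t]$ with $t\le1.005t_i$. For each of them, $3t/28<\ell_i/(9m)$. By Lemma 8, the proportion of descendants forbidden is at most
$$18m\,(7/8)^m\Big(1+\frac2{9m}\Big)^m\le\gamma^2.$$
Their number is thus at most $\beta^2$.

*Second family.* Some power $U^{-p}$, $p\ge1$, preserves the torus $R^m/\Lambda$ and acts on it as translation by a vector $\alpha$. Hence there is a finite set $F$ such that every defined $\theta_k$ satisfies
$$\theta_k\in\zeta+l\alpha+\Lambda\quad\text{for some }\zeta\in F,\ 0\le l\le k.\tag{4.4}$$
Let $v_i$ minimize $\|\langle v,\alpha\rangle\|$ over the nonzero vectors $v$ of the dual lattice $\Lambda^*$ with $|v|\le1/\ell_i$. Keep $v_i=v_{i-1}$ whenever possible. For small $w_0$ these vectors exist, and the pigeonhole principle gives
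$$\|\langle v_i,\alpha\rangle\|\le C_0\ell_i^m.$$
Call $i$ *new* if $i=0$ or $v_i\ne v_{i-1}$. In the second case $|v_i|>1/\ell_{i-1}$.

If $i$ is new, forbid the descendants of level $i+J$ that come within $\ell_{i+J}$ of a hyperplane $\langle v_i,\xi-\zeta\rangle\in Z$, with $\zeta\in F$. For each $\zeta$, these hyperplanes are at least $\ell_i$ apart. So at most $C_1b^{J(m-1)}$ cubes are forbidden, where $C_1$ depends only on $m$ and $|F|$. Fix $J\ge1$ so large that this number is at most $\beta^J$.

*Selection.* Give a cube $Q$ the weight
$$\operatorname{wt}(Q)=\sum\beta^{\operatorname{level}(Q)-\operatorname{level}(Q')}.$$
The sum runs, with multiplicity, over the cubes $Q'\subset Q$ forbidden by proper ancestors of $Q$. Then $\operatorname{wt}(Q_0)=0$.

If $\operatorname{wt}(Q)<1$, then $Q$ itself is not forbidden. By the two counts above, the weights of its children add up to at most $\beta(\operatorname{wt}(Q)+2)<3\beta$. So we can keep $\lceil(1-3\gamma)b^m\rceil$ children of weight less than $1$. Continue in this way, and let $\Gamma$ be the limit set. Distributing mass equally among the kept children gives
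$$\dim_H\Gamma\ge m+\frac{\log(1-3\gamma)}{m\log2}\ge m-\frac{4.8\,\gamma}{m\log2}\ge m-4(7/8)^{m/2}.$$

*Verification of (4.3).* Let $\xi\in\Gamma$. For new $i$ and $\zeta\in F$,
$$\|\langle v_i,\xi-\zeta\rangle\|\ge|v_i|\ell_{i+J}\ge c_1>0,$$
with $c_1$ independent of $i$. The left side is therefore at least $c_1$ for every $i$. Given $k$ with $\theta_k$ defined, take the least $i$ with $kC_0\ell_i^m\le c_1/2$. Then $\ell_i\ge c(k+1)^{-1/m}$, and (4.4) gives
$$\delta_k(\xi)/\ell_i\ge\|\langle v_i,\xi-\theta_k\rangle\|\ge c_1/2.$$
This is the second inequality in (4.3). In particular each $w_k(\xi)$ is positive, and so lies in some $(t_{i+1},t_i]$. The first inequality then holds because no kept cube belongs to a first family. □

**Theorem 3.** Let $q$ be a folding of $R^d$ with a fixed point and rank $m\ge80$. Then
$$\dim_H\Big\{x:\ \inf_{k\ge1}k^{2/m}\operatorname{dist}(q^k(x),S)>0\Big\}\ \ge\ d-4(7/8)^{m/2}.$$

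*Proof.* Use the coordinates of §III for an essential orbit of dimension $m$, with $\omega(s)=0$. Take $w_0$ so small that Lemma 9 applies and $V$ contains
$$X=\{w_0^2/2\le e\le w_0^2,\ |\theta|\le m^2w_0,\ |\omega|\le w_0\}.$$
For $x\in X$ put $\xi(x)=\theta(z(x))$, a Lipschitz function. If $w_0$ is small, Lemma 2 and (1.2) give
$$|\theta(y_k)-\xi(x)|\le Ce_k\le\sqrt{e_k}/1000\qquad\text{whenever }e_k>0.\tag{4.5}$$
Together with Lemma 5(iii), this implies (4.1) for $\xi=\xi(x)$.

Let $Y=\{x\in X:\xi(x)\in\Gamma\}$. For $x\in Y$ and $k\ge1$, (3.1) and Lemmas 7 and 9 give
$$\operatorname{dist}(q^k(x),S)\ge w_k^2/50\ge ck^{-2/m}.$$

It remains to estimate the size of $Y$. Fix $\xi_0\in\Gamma$ and the coordinates $e,\omega$ of $x$. By (4.5) with $k=0$, the map $\theta(x)\mapsto\xi_0+\theta(x)-\xi(x)$ sends the closed ball of radius $w_0$ about $\xi_0$ into itself. A fixed point satisfies $\xi(x)=\xi_0$.

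Thus the Lipschitz map $x\mapsto(e(x),\xi(x),\omega(x))$ takes $Y$ onto the product of an interval, $\Gamma$, and a ball of dimension $d-m-1$. Hence $\dim_HY\ge d-m+\dim_H\Gamma$. □

Over a finite but very long time, the same reasoning applies to most starting points.

**Theorem 4.** There is an absolute constant $C$ such that the following holds for all sufficiently large $m$ and all rationally independent $1,\alpha_1,\dots,\alpha_m$. Let $q_\alpha$ be the folding (2.4), let $T=\exp((8/7)^m)$, and let
$$\Omega=\{x\in\mathbb C^m:\ 1+\tfrac12m^{-2}<\sqrt m\,|x_j|<1+m^{-2}\text{ for all }j\}.$$
For all $x\in\Omega$ outside a set of relative volume at most $Cm^{-1/2}$,
$$\operatorname{dist}(q_\alpha^k(x),S)\ge\tfrac1{200}\min\{m^{-2},k^{-2/m}\}\qquad(1\le k\le T).\tag{4.6}$$
Each of these orbits also comes within $T^{-2/m}$ of $S$, at some time, while still outside $S$.

*Proof.* Put $w_0=1/m$ and $\varepsilon=w_0^2$. By Fubini's theorem we may fix the moduli of $x$. Write $x_j=\lambda_ju_j$, where $1+\varepsilon/2<\lambda_j<1+\varepsilon$ and $u$ is uniformly distributed on the torus $M$. Then $\varepsilon/2<e_0<\varepsilon$. Here $y_{k+1}=\sigma_{n_k}(y_k)$ with $n_k=U^{-k}a$. Since $u\in S$, we have $|y_k-u|\le\varepsilon$ for all $k$.

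Within distance $\varepsilon$ of $M$, the gradient of $\phi$ has coordinates $\nu(y)_j=y_j/(\sqrt m\,|y_j|)$. It equals $(1-\varepsilon\sqrt m)^{-1}$ times the projection onto a polydisc, so it has that Lipschitz constant. For such $y$ and all $n\in M$,
$$\phi(y)-\langle n,y\rangle=\tfrac12\sum_j\sqrt m\,|y_j|\,|n_j-\nu(y)_j|^2=\big(\tfrac12+O(m^{-3/2})\big)|n-\nu(y)|^2.\tag{4.7}$$
In particular, a reflection occurs only when $|n_k-\nu(y_k)|=O(1/m)$. The proof of (3.2) therefore applies for large $m$.

Give $M$ its flat metric divided by $\sqrt2$. Take $\theta_k=n_k$ and $\xi=\Theta(u):=\nu(z(x))$. Chords of length $O(1/m)$ agree with the corresponding arcs up to a factor $1+O(1/m)$. Lemma 2, with $r=1$ and $R=2$, gives $|\nu(y_k)-\xi|=O(e_k)$ when $e_k>0$. With (4.7), these facts imply (4.1) for large $m$. All constants here are absolute.

Call $\xi\in M$ *good* if both of the following hold:

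i. $\delta_k\ge\frac34w_k$ whenever $w_k\ge w_0T^{-1/m}$;

ii. $\delta_{k-1}\ge\frac12k^{-1/m}$ for $1\le k\le T$.

The interval $[w_0T^{-1/m},w_0]$ is covered by at most $1+25(\log T)/m$ intervals $(\frac{24}{25}t,t]$. By Lemma 8, condition (i) fails on a proportion at most $(7/8)^m+25/m$ of $M$.

The Euclidean unit ball in $R^m$ has volume at most $(2\pi e/m)^{m/2}$. So a ball of radius $\delta$ in our metric occupies a proportion at most $(\delta\sqrt{e/\pi})^m\le\delta^m$ of $M$. Hence (ii) fails on a proportion at most $2^{-m}(1+\log T)$. The good set therefore has relative volume $1-O(1/m)$.

Suppose $\Theta(u)$ is good. By (ii), for $1\le k\le T$,
$$w_k\ge\min\{1/m,\tfrac12k^{-1/m}\}\ge w_0T^{-1/m}.$$
Condition (i), Lemma 7 and (3.1) now give (4.6). Since the $n_k$ are dense in $M$, there is a first $k$ with $w_k<w_0T^{-1/m}$. Lemma 7 still applies at that $k$. With (1.2), it gives $0<\operatorname{dist}(y_k,S)\le T^{-2/m}$.

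Finally, $\Theta:M\to M$ moves points by at most $2\varepsilon$. It is therefore homotopic to the identity, and hence onto. Its Lipschitz constant is at most
$$\lambda=\frac{1+\varepsilon}{1-\varepsilon\sqrt m}=1+O(m^{-3/2}).$$
The preimage of the good set is mapped onto the good set. Its relative volume is consequently at least $\lambda^{-m}(1-O(1/m))=1-O(m^{-1/2})$. □

The constants $80$ and $8/7$ have not been optimized. For $1\le m<80$, we have proved the bound $ck^{-2/m}$ along a single orbit only for infinitely many $k$. We have not decided whether the logarithm in (2.3) is necessary, or whether most of the orbits in Theorem 4 eventually enter $S$.
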